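# Beyond a Fixed Candidate Set: How Rivals Decide the Winner in Mixture-Weighted Counterfactual Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-weighted reward modeling scores several ad-ranking policies with one model trained toward a mixture of their impression distributions. A policy's score therefore depends on which rivals are entered with it. We ask how arbitrary this dependence can be when the weights are exact and the logs are unlimited. The only qualitative restriction is that the biases within each candidate set sum to zero. We determine the approximation error needed to produce every pattern of unit-size biases on the subsets of $N$ candidates. It is exactly $1-1/N$ for general model classes, $4\ln N+O(1)$ for convex classes, $16N+O(\sqrt N)$ for linear classes, and $9^N$ up to polynomial factors for tabular classes. Consequently, the winner of every subset can be prescribed independently, and we identify the largest possible margin. For linear models, we also give an exact formula for the least approximation error that explains how the estimated gap between two policies varies with their rivals.

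## 1 Introduction

Offline evaluation decides which ranking policies receive scarce A/B testing capacity. Malmir et al. (2026) propose a Direct Method (DM) for ad systems that do not log propensities. It reweights the logs toward the uniform mixture of the candidates' impression distributions, fits one reward model, and replays each candidate through it. In their experiments, this shared model selects policies better than both an unweighted model and separate per-policy models.

Sharing also makes the candidate list an input to the reward model. Entering or withdrawing one policy changes the scores of the others, although their values and the logs are unchanged. The existing analysis fixes the list and bounds each error by $\sqrt{NA_{\mathcal F}}$, apart from estimation and cold-start terms, where $A_{\mathcal F}$ is the approximation error of the model class. It does not say how the results for different lists are related. Can a policy win every smaller contest and lose the full one? Can each new entrant reverse the order of the same two policies, and by how much?

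We answer these questions for four nested types of model class. Our contributions are:

(1) **Stability across candidate sets.** We prove inequalities that limit how scores move as rivals enter. The squared single-list bound is one term of the first inequality. For linear models, $\sqrt{NA_{\mathcal F}}$ bounds the total movement of a score over all entries.

(2) **Sharp cost of arbitrary verdicts.** We construct instances showing that these inequalities give the correct worst-case rates. With $A_{\mathcal F}\le\varepsilon^2$, every assignment of winners to subsets occurs with a margin of order $\varepsilon$, $\varepsilon/\sqrt{\log N}$, $\varepsilon/\sqrt N$, or $\varepsilon\,3^{-N+O(\log N)}$, according to the type. None of these orders can be improved.

(3) **Exact characterization for two policies.** For linear models, a single variation norm determines the approximation error needed to make an estimated gap depend on the rivals in a prescribed way.

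## 2 Literature Review

Importance-weighted fitting is the standard response to covariate shift under misspecification (Shimodaira, 2000), and doubly robust (DR) estimators correct the remaining bias (Dudík et al., 2011). Amortila et al. (2024) study how distribution shift amplifies misspecification, and Bastani et al. (2026) show how optimizing against a misspecified model produces spurious policy gains. Dependence on a pooled reference regression is familiar from wage decompositions (Neumark, 1988; Oaxaca and Ransom, 1994). These works do not describe the joint behavior of the fits over all subsets of groups.

The closest results in form are dictionaries of paradoxes. Saari (1989) shows that many positional voting rules admit arbitrary rankings on all subsets of candidates, and Haunsperger (1992) develops dictionaries for nonparametric $k$-sample tests. Alon (2002) determines the best margin, of order $N^{-1/2}$, for realizing every tournament by pairwise majority votes. In regression, Chen et al. (2021) prescribe the rises and falls of the risk as features are added. We know of no earlier sharp margins for pooled regression over all subsets.

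Several of our tools are classical. The fixed-order inequalities adapt the recursive-residual decomposition of Brown et al. (1975), and the averaging over subsets follows Han (1978). The linear construction is inspired by monotone span programs (Karchmer and Wigderson, 1993), and the two-policy theorem uses Jordan's decomposition into monotone functions.

## 3 Approach

### 3.1 Problem Setup

An impression is a context–ad pair $z=(x,a)$ with realized reward $Y$ and expected reward $r^\star(z)$. There are $N\ge3$ deterministic candidates. Candidate $j$ induces an impression distribution with mass function $p_j$ and expectation $\mathbb E_j$, and its value is $V_j=\mathbb E_j[r^\star]$. The index $0$ denotes the logging policy.

A *field* is a nonempty set $S\subseteq[N]$ of candidates evaluated together. For a model class $\mathcal F$, mixture-weighted DM computes

$$
\Omega_S=\frac1{|S|}\sum_{j\in S}\frac{p_j}{p_0},\qquad
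\hat r_S\in\arg\min_{f\in\mathcal F}\mathbb E_0\big[\Omega_S\,(f-Y)^2\big],\qquad
\hat V_j(S)=\mathbb E_j[\hat r_S]\quad(j\in S).
$$

**Assumption 3.1.**

- (A1) The impression space is finite, and the logs cover every candidate's support.
- (A2) Weights are exact and unclipped, and the population minima above are attained.
- (A3) The model has an intercept: $\mathcal F$ is closed under adding constants.

The only remaining source of error is the approximation error of Malmir et al. (2026),

$$
A_{\mathcal F}=\min_{f\in\mathcal F}\frac1N\sum_{j=1}^N\mathbb E_j\big[(f-r^\star)^2\big].
$$

An *instance* specifies the contexts, policies, rewards and model class. We consider four *types* of class: general, convex, linear (a vector space), and tabular (all functions constant on the buckets of a partition of the impressions).

We allow real rewards until Corollary 3.7. Applying $y\mapsto\frac12+ty$ to rewards and predictors multiplies all value errors by $t$ and $A_{\mathcal F}$ by $t^2$. In every construction, the logger follows a uniformly random candidate. Then $p_0/(p_0+\sum_{j\in S}p_j)\ge1/(N+1)$, so the cold-start mass of Malmir et al. is zero at every threshold $\tau\le1/(N+1)$.

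### 3.2 Bias Profiles

Write $b_j(S)=\hat V_j(S)-V_j$ for $j\in S$, and $b_j(S)=0$ otherwise. Optimality of the intercept gives

$$
\sum_{j\in S}b_j(S)=0.\tag{1}
$$

Applying (1) to $S$ and to $S\setminus\{j\}$ yields

$$
b_j(S)=\sum_{k\in S\setminus\{j\}}\big(\hat V_k(S\setminus\{j\})-\hat V_k(S)\big).
$$

A candidate is thus overestimated by exactly the amount that its entry lowers its rivals' scores. In particular, the scores are independent of the field if and only if they are all unbiased.

**Definition 3.2 (Profiles and their cost).** A *profile* assigns to each field $S$ a vector $b(S)\in\mathbb R^N$ that is supported on $S$ and satisfies (1). It is a *unit* profile if $\|b(S)\|_2\le1$ for all $S$. For each type, let

$$
\Lambda_N=\sup_{\text{unit }b}\ \inf\{A_{\mathcal F}:\text{an instance of this type has profile }b\}.
$$

A small $\Lambda_N$ means that little misspecification suffices to produce every pattern.

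### 3.3 Stability Across Candidate Sets

For an order of entry $j_1,\dots,j_N$, let $S_m=\{j_1,\dots,j_m\}$. An expectation without a subscript is over a uniformly random order.

**Theorem 3.3 (Stability inequalities).** Under Assumption 3.1, the following hold.

(i) For every class and every order,

$$
\sum_{m=2}^N\frac m{m-1}\,b_{j_m}(S_m)^2\le NA_{\mathcal F}.\tag{2}
$$

(ii) For convex classes,

$$
\sum_{m=1}^{N-1}\frac1m\,\mathbb E\sum_{j\in S_m}\big(\hat V_j(S_{m+1})-\hat V_j(S_m)\big)^2\le A_{\mathcal F}.\tag{3}
$$

(iii) For linear classes, every order and every $u\in\mathbb R^N$,

$$
\sum_{m=1}^{N-1}\big|u\cdot\big(b(S_{m+1})-b(S_m)\big)\big|\le\|u\|_2\sqrt{NA_{\mathcal F}}.\tag{4}
$$

Moreover, for $\sigma\in\{\pm1\}^N$ and $c_m=\mathbb E[\sigma\cdot b(S_m)]/m$,

$$
\sum_{m=1}^{N-1}|c_{m+1}-c_m|\le\sqrt{A_{\mathcal F}}.\tag{5}
$$

(iv) For tabular classes and distinct candidates $i,i'$,

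$$
\Big|\sum_{S\supseteq\{i,i'\}}(-2)^{|S|-2}\,b_i(S)\Big|\le2N\sqrt{A_{\mathcal F}}.\tag{6}
$$

In our setting, the mixture bound of Malmir et al. (2026, Theorem 3.3) reads $b_j([N])^2\le NA_{\mathcal F}$. Inequality (2) shows that the same budget covers the biases of all successive entrants together. The proof is in Appendix A.

### 3.4 The Cost of Arbitrary Verdicts

**Theorem 3.4 (Sharp cost of arbitrary profiles).** The following bounds hold.

| Type | Bounds | $U_N$ |
|---|---|---|
| General | $\Lambda_N=1-1/N$ | $2$ |
| Convex | $4\ln N-8\le\Lambda_N\le4\ln N+13$ | $4\ln N+13$ |
| Linear | $4\sqrt N-11\le\sqrt{\Lambda_N}\le4\sqrt N$ | $16N$ |
| Tabular | $9^N/(648N^2)\le\Lambda_N\le2N^69^N$ | $2N^69^N$ |

For each type, every unit profile is produced exactly by an instance with $A_{\mathcal F}\le U_N$. In that instance, the replayed predictions are uniquely determined. They and the rewards are at most $3\sqrt{U_N}$ in absolute value.

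The lower bounds are proved in Appendix B and the constructions in Appendix C.

**Remark 3.5 (Head-to-head contests and feature selection).** The linear construction adapts to the field size. If $\|b(S)\|_2\le\rho_{|S|}$ with all $\rho_m>0$, it produces $b$ with equal true values and $A_{\mathcal F}\le\varepsilon^2$ whenever

$$
\varepsilon>2\sum_{m=1}^N\rho_m/\sqrt m.
$$

Taking $\rho_m$ small for $m\ne2$ realizes every tournament of head-to-head results with any margin below $\varepsilon$, independently of $N$. In addition, the first row of the table is approached by a familiar class: regression on an intercept and one feature selected from a list (Appendix C.1).

For two fixed candidates, we can determine the cost of each individual pattern. Let $D$ be a real function on the fields containing $\{1,2\}$, and define

$$
\mathrm{TV}(D)=|D(\{1,2\})|+\max_{\text{orders with }S_2=\{1,2\}}\ \sum_{m=2}^{N-1}|D(S_{m+1})-D(S_m)|.
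$$

**Theorem 3.6 (Exact cost of a two-policy gap).** Among linear instances with $b_1(S)-b_2(S)=D(S)$ for all $S\supseteq\{1,2\}$,

$$
\inf A_{\mathcal F}=\frac{\mathrm{TV}(D)^2}{2N}.
$$

Thus, apart from the boundary case, (4) is the only constraint on how rivals can move a comparison under a linear model. The proof is in Appendix D.

A *winner rule* chooses $W(S)\in S$ for every field. An instance produces it *with margin* $\gamma>0$ if $\hat V_{W(S)}(S)\ge\hat V_j(S)+\gamma$ for all $S$ and all other $j\in S$.

**Corollary 3.7 (Arbitrary Top-1 selections).** Fix a type and $0<\varepsilon\le1/10$.

(a) Let $\gamma=\varepsilon/(3\sqrt{U_N})$. For every winner rule and all $V_1,\dots,V_N\in[\frac12,\frac12+\gamma]$, some instance with these true values and $A_{\mathcal F}\le\varepsilon^2$ produces the rule with margin $\gamma$. Its rewards and replayed predictions lie in $[0,1]$.

(b) Let $W(S)=\min S$ for even $|S|$ and $W(S)=\max S$ for odd $|S|$. If an instance with $A_{\mathcal F}\le\varepsilon^2$ produces this rule with margin $\gamma$, then, whatever its true values, $\gamma/\varepsilon$ is at most

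$$
\sqrt6,\qquad\Big(2\sum_{m=3}^N\frac1m\Big)^{-1/2},\qquad\frac{\sqrt{N/2}}{N-2},\qquad45N\,3^{-N}
$$

for general, convex, linear and tabular classes, respectively.

For example, the truly best member can win every proper subfield while the worst candidate wins the full field. This happens with zero cold-start mass, so an overlap diagnostic cannot detect it. The proof is in Appendix E.

## 4 Synthetic Example

Take a tabular model with three buckets and three candidates, both indexed modulo 3. Candidate $j$ places half of its impressions in bucket $j$, where they are always clicked. It places the other half in bucket $j+1$, where they are never clicked. This is the cyclic pattern of Scarf's (1960) exchange economy. Every true value is $1/2$, and the scores are as follows.

| Field | $\hat V_1$ | $\hat V_2$ | $\hat V_3$ |
|---|---|---|---|
| $\{1,2\}$ | **3/4** | 1/4 | – |
| $\{2,3\}$ | – | **3/4** | 1/4 |
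| $\{1,3\}$ | 1/4 | – | **3/4** |
| $\{1,2,3\}$ | 1/2 | 1/2 | 1/2 |

A team that compares each challenger with the incumbent can launch $3,2,1,3,\dots$ forever. Each challenger is estimated to have three times the incumbent's click rate, and the true click rate never changes.

## 5 Conclusions

Under mixture-weighted training, the winner on one candidate list places no logical restriction on the winner on another. The geometry of the model class determines how large such inconsistencies can be. Fully arbitrary verdicts are exponentially faint for lookup tables, but for general classes they can be as large as the root approximation error. When a list is shortened or extended, the resulting score changes should be read as evidence of bias. Under Assumption 3.1, DR estimates and per-policy fits are exact, so they provide a natural check.

**Limitations.** Our results concern population squared loss and uniform mixtures. Log loss and fixed-width neural networks are not characterized. The constructions are worst cases and do not indicate how often reversals occur in production. The linear ones use exponentially many, poorly conditioned features, and we bound their predictions only on replayed impressions. The tabular bounds differ by a polynomial factor.

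## Appendix A: Proof of Theorem 3.3: Stability Inequalities

Let $H=\bigoplus_jL^2(p_j)$ and $\langle y,y'\rangle_S=\sum_{j\in S}\mathbb E_j[y_jy_j']$, omitting the subscript when $S=[N]$. Identify a function $f$ with the tuple $(f,\dots,f)$, and $u\in\mathbb R^N$ with a tuple of constants. Let $H_S$ consist of the tuples that vanish outside $S$.

The fit $\hat r_S$ minimizes $\|f-r^\star\|_S^2$. Put $d_S=\hat r_S-r^\star$ and $L(S)=\|d_S\|_S^2$. Then $L$ is monotone under inclusion, $L([N])=NA_{\mathcal F}$, and $\|b(S)\|_2^2\le L(S)$ by Jensen's inequality.

**General classes.** Let $T=S_m$, $S=S_{m-1}$ and $j=j_m$. By (1), $\sum_{k\in S}b_k(T)=-b_j(T)$. Refitting only the intercept of $\hat r_T$ on $S$ gives

$$
L(S)\le\|d_T\|_S^2-\frac{b_j(T)^2}{m-1}\le L(T)-b_j(T)^2-\frac{b_j(T)^2}{m-1}.
$$

Summing over $m$ proves (2).

**Convex classes.** The projection inequality for convex sets gives

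$$
\|d_{S_{m+1}}-d_{S_m}\|_{S_m}^2\le\|d_{S_{m+1}}\|_{S_m}^2-L(S_m).
$$

Given $S_{m+1}$, the set $S_m$ is a uniformly random $m$-subset of it. With $a_m=\mathbb E L(S_m)/m$, we obtain

$$
\frac1m\,\mathbb E\|d_{S_{m+1}}-d_{S_m}\|_{S_m}^2\le a_{m+1}-a_m.\tag{7}
$$

Since $a_1\ge0$ and $a_N=A_{\mathcal F}$, summation and Jensen's inequality prove (3).

**Linear classes.** The orthogonal complement in $H_S$ of the restrictions of $\mathcal F$ is $\mathcal F^\perp\cap H_S$. Let $\Pi_S$ be the orthogonal projection onto this space. Then

$$
r^\star-\hat r_S=\Pi_Sr^\star\ \text{ on }S,\qquad u\cdot b(S)=-\langle u,\Pi_Sr^\star\rangle.\tag{8}
$$

These spaces increase with $S$, so the operators $Q_m=\Pi_{S_{m+1}}-\Pi_{S_m}$ are mutually orthogonal projections. Hence

$$
\sum_m|\langle u,Q_mr^\star\rangle|\le\sum_m\|Q_mu\|\,\|Q_mr^\star\|\le\|u\|_2\,\|\Pi_{[N]}r^\star\|,
$$

which is (4).

The proof of (7) applies to any target $y\in H$ in place of $r^\star$. Thus $a_m(y)=\mathbb E\|\Pi_{S_m}y\|^2/m$ is nondecreasing in $m$. For every real $t$,

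$$
a_m(r^\star+t\sigma)=a_m(r^\star)-2tc_m+t^2a_m(\sigma).
$$

The increment from $m$ to $m+1$ is a nonnegative quadratic in $t$, so

$$
|c_{m+1}-c_m|^2\le\big(a_{m+1}(r^\star)-a_m(r^\star)\big)\big(a_{m+1}(\sigma)-a_m(\sigma)\big).
$$

Cauchy–Schwarz and $a_N(\sigma)\le1$ give (5).

**Tabular classes.** Subtracting $\hat r_{[N]}$ from the reward changes no bias. For a bucket $s$, let $p_k(s)$ be its probability under candidate $k$, and put $y_k(s)=\mathbb E_k[(r^\star-\hat r_{[N]})\mathbf 1\{z\in s\}]$. Then $\sum_{k,s}|y_k(s)|\le N\sqrt{A_{\mathcal F}}$, and

$$
b_i(S)=\sum_{s:\,p_i(s)>0}\ \sum_{k\in S}y_k(s)\int_0^\infty p_i(s)\prod_{l\in S}e^{-tp_l(s)}\,dt\;-\;\sum_sy_i(s).
$$

Form the sum in (6) and collect the coefficient of $y_k(s)$. Each $l\notin\{i,i',k\}$ contributes a factor $1-2e^{-tp_l(s)}\in[-1,1]$ to the integrand. If $k\notin\{i,i'\}$, it contributes $-2e^{-tp_k(s)}$. The remaining factor $p_i(s)e^{-t(p_i(s)+p_{i'}(s))}$ has integral at most 1.

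The integral is therefore at most 2 in absolute value, and at most 1 when $k\in\{i,i'\}$. The last term adds $\pm1$ to the coefficient when $k=i$. Every coefficient is at most 2 in absolute value, which proves (6). ∎

## Appendix B: Proof of Theorem 3.4: Lower Bounds

Let $e_j$ be the standard basis vectors and $\bar e_S=|S|^{-1}\sum_{j\in S}e_j$.

**General classes.** For $m=|S|\ge2$, take the unit vector $b(S)=\sqrt{m/(m-1)}\,(e_{\max S}-\bar e_S)$. In the order $1,\dots,N$, every term of (2) equals 1. Thus $A_{\mathcal F}\ge1-1/N$.

**An alternating profile.** Choose $\sigma\in\{\pm1\}^N$ with $|\sum_j\sigma_j|\le1$. Let $v(S)$ be the restriction of $\sigma$ to $S$, centered to have sum zero. Put $b(S)=(-1)^{|S|}v(S)/\|v(S)\|_2$, with $b(S)=0$ if $v(S)=0$. Two distinct random coordinates of $\sigma$ have nonpositive expected product. Therefore

$$
\|v(S_m)\|_2^2=m-\frac1m\Big(\sum_{j\in S_m}\sigma_j\Big)^2\le m,\qquad\mathbb E\|v(S_m)\|_2^2\ge m-1.\tag{9}
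$$

**Convex classes.** Let $S=S_m$ and $T=S_{m+1}$. Since $v(S)$ is centered, $v(T)\cdot v(S)=\|v(S)\|_2^2$. If $v(S)\ne0$, the component of $b(T)-b(S)$ along $v(S)$ has length

$$
1+\frac{\|v(S)\|_2}{\|v(T)\|_2}\ge\frac{2\|v(S)\|_2}{\sqrt{m+1}}.
$$

As $v(S)$ is supported on $S$, (3) and (9) give

$$
A_{\mathcal F}\ge4\sum_{m=1}^{N-1}\frac{m-1}{m(m+1)}=4\sum_{m=1}^{N-1}\Big(\frac2{m+1}-\frac1m\Big)\ge4\ln N-8.
$$

**Linear classes.** Here $(-1)^mc_m=\mathbb E\|v(S_m)\|_2/m$, which lies in $[(m-1)m^{-3/2},1]$ by (9). Also $c_1=0$. By (5),

$$
\sqrt{A_{\mathcal F}}\ge2\sum_{m=1}^N\big(m^{-1/2}-m^{-3/2}\big)-1\ge2(2\sqrt N-2-3)-1=4\sqrt N-11.
$$

**Tabular classes.** Take $b(S)=(-1)^{|S|}(e_1-e_2)/\sqrt2$ for $S\supseteq\{1,2\}$, and zero otherwise. Then (6) gives $3^{N-2}/\sqrt2\le2N\sqrt{A_{\mathcal F}}$. ∎

## Appendix C: Proof of Theorem 3.4: Constructions

Except in C.4, candidate $j$ always shows ad $j$. Then $H$ is the space of all functions on impressions. We write $\mathbf 1_j$ for the indicator of ad $j$ and $\chi$ for a uniform random sign in the context.

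### C.1 General classes

Fix a unit profile and $\kappa>1$, and set $r^\star=0$. If $|T|=t$ and $I\subseteq T$ has $n$ elements, Cauchy–Schwarz with the centered indicator of $I$ gives

$$
\Big(\sum_{j\in I}b_j(T)\Big)^2\le n(1-n/t).\tag{10}
$$

In particular, $b_j(T)^2\le1-1/t$. For each field $T$, define

$$
f^T(\chi,j)=\begin{cases}b_j(T)+\chi\sqrt{\kappa(1-1/t)-b_j(T)^2},&j\in T,\\ \kappa\chi,&j\notin T.\end{cases}
$$

Let $\mathcal F$ consist of these functions plus arbitrary constants. For $m=|S|$ and $n=|S\cap T|$, (10) gives

$$
\begin{aligned}
\min_c\|f^T+c\|_S^2&\ge\kappa n(1-1/t)+\kappa^2(m-n)-(1-n/t)\\
&=\kappa(m-1)+(\kappa-1)(1-n/t)+(\kappa^2-\kappa)(m-n).
\end{aligned}
$$

This exceeds $\kappa(m-1)$ unless $T=S$, whereas $\|f^S+c\|_S^2=\kappa(m-1)+mc^2$. So $f^S$ is the unique fit, the profile is $b$, and $A_{\mathcal F}=\kappa(1-1/N)$. Letting $\kappa\downarrow1$ gives $\Lambda_N\le1-1/N$. For $\kappa=2$, the replayed predictions are at most 2 in absolute value.

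For the feature-selection claim in Remark 3.5, add an independent sign $\xi$ to the context. Use the reward $G\xi$ and the features $G\xi+f^T$. The predictor $c+\theta(G\xi+f^T)$ has loss

$$
mG^2(\theta-1)^2+\|c+\theta f^T\|_S^2.
$$

The minimum is at most $\kappa(m-1)$, so the optimal $\theta$ tends to 1 as $G\to\infty$. The strict inequality above then forces $T=S$ for large $G$. Hence $c=0$, and the biases $\theta b(S)$ tend to $b(S)$.

### C.2 Convex classes

Set $r^\star=0$, $\alpha_1=1$ and $\alpha_{m+1}=\alpha_m+2/(m\alpha_m)$. Then $\alpha_{m+1}^2\le\alpha_m^2+4/m+4/m^2$, so $\alpha_N^2\le4\ln N+12$. Define

$$
f^T(\chi,j)=\begin{cases}b_j(T)+\alpha_{|T|}\chi,&j\in T,\\(\alpha_N+4)\chi,&j\notin T.\end{cases}
$$

Let $\mathcal F$ be the convex hull of these functions plus arbitrary constants. Since $\langle f^S,1\rangle_S=0$, the function $f^S$ is optimal on $S$ provided that $\langle f^S,f^T-f^S\rangle_S\ge0$ for all $T\ne S$. With $m,n,t$ as in C.1,

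$$
\langle f^S,f^T-f^S\rangle_S\ge-2+\alpha_m\big[n(\alpha_t-\alpha_m)+(m-n)(\alpha_N+4-\alpha_m)\big].
$$

If $n=m<t$, the bracket is at least $m(\alpha_{m+1}-\alpha_m)=2/\alpha_m$.

If $n<m$, then $n(\alpha_m-\alpha_t)\le2(m-n)$. This is trivial for $n=0$. Otherwise it holds because $t\ge n$ and every increment from index $n$ onward is at most $2/n$. The bracket is then at least 2.

In both cases the inner product is nonnegative. Strict convexity of the loss makes the fit unique on the replayed impressions. The profile is $b$, the replayed predictions are at most $1+\alpha_N$ in absolute value, and $A_{\mathcal F}\le\alpha_N^2+1$.

### C.3 Linear classes

By (8), a linear class determines an increasing family of residual spaces. We first show that every such family can be simulated.

**Lemma C.1 (Prescribing residual spaces).** Suppose the subspaces $K_S\subseteq H_S$ are orthogonal to the constant function and satisfy $K_S\subseteq K_T$ whenever $S\subseteq T$. Fix $r^\star$. After adding independent signs to the context, there are linear classes $\mathcal F_\delta$ containing the constants such that, for every $S$, the residual $r^\star-\hat r_S$ on $S$ converges pointwise to $\mathrm{Proj}_{K_S}r^\star$ as $\delta\downarrow0$. Each has $A_{\mathcal F_\delta}\le\|r^\star\|^2/N$.

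*Proof.* List a basis of every $K_S$. Call the listed vectors $k_\nu$, and let $T_\nu$ be the field for which $k_\nu$ was listed. Add independent uniform signs $\zeta_\nu$ to the context, and put $t_\nu=\zeta_\nu\sum_{j\in T_\nu}\mathbf 1_j$. Define

$$
\mathcal F_\delta=\big(\mathrm{span}\{k_\nu+\delta t_\nu\}\big)^\perp.
$$

This class contains the constants. It also contains zero, which bounds $A_{\mathcal F_\delta}$.

Suppose $\sum_\nu c_\nu(k_\nu+\delta t_\nu)$ vanishes on ad $j$. Pairing it with $\zeta_\nu\mathbf 1_j$ shows that $c_\nu=0$ whenever $j\in T_\nu$. Therefore

$$
\mathcal F_\delta^\perp\cap H_S=\mathrm{span}\{k_\nu+\delta t_\nu:T_\nu\subseteq S\}.
$$

By monotonicity, the corresponding $k_\nu$ span $K_S$. By (8), the residual is $\sum c_\nu(k_\nu+\delta t_\nu)$, summed over these indices, where $c$ minimizes

$$
\Big\|\mathrm{Proj}_{K_S}r^\star-\sum c_\nu k_\nu\Big\|^2+\delta^2\sum|T_\nu|\,c_\nu^2.
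$$

Comparison with a fixed $c$ that makes the first term zero shows that the minimum is $O(\delta^2)$. Thus the minimizing $c$ stays bounded and the first term tends to zero. Since the impression space is finite, the residual converges pointwise. ∎

**Gluing.** Given two instances, draw the context from the first with probability $q$ and from the second otherwise. Let the model choose a separate predictor on each part. This preserves each of the four types and all pointwise bounds. The values, the profile and $A_{\mathcal F}$ become the corresponding weighted averages.

**The construction.** Fix $\rho_1,\dots,\rho_N>0$. Put $J=\sum_m\rho_m/\sqrt m$, choose $\varepsilon>2J$, and set $\lambda_m=\rho_m/(J\sqrt m)$. The context consists of an index $\ell$ with distribution $\lambda$ and uniform signs $\chi,\xi_1,\dots,\xi_N$, all independent. Define

$$
r^\star=\varepsilon\chi,\qquad g_m=\chi\,\mathbf 1\{\ell=m\},\qquad h_m=1+\frac{\xi_m}{\sqrt{\lambda_m}}-\sum_{l=1}^N\sqrt{\lambda_l}\,\xi_l.
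$$

Under the context distribution, the $2N$ functions $g_m,h_m$ are mutually orthogonal. The function $g_m$ has mean 0 and second moment $\lambda_m$. The function $h_m$ has mean 1 and second moment $1/\lambda_m$. All true values are zero.

Take any profile with $\|b(S)\|_2\le\rho_{|S|}\,\varepsilon/(2J)$. For $|S|=m$, choose $\theta_S\in[\frac12,1]$ with

$$
\theta_S(1-\theta_S)=\frac{\|b(S)\|_2^2}{m\lambda_m^2\varepsilon^2}\le\frac14,
$$

and put

$$
k_S=\sum_{j\in S}\big(\theta_S\varepsilon g_m-b_j(S)h_m\big)\mathbf 1_j.
$$

Let $K_S$ be spanned by $k_S$ and by the functions $g_l\mathbf 1_j$ and $h_l(\mathbf 1_i-\mathbf 1_j)$, for $l<m$ and $i,j\in S$. By (1), $K_S$ is orthogonal to the constants, and $k_S\in K_T$ whenever $S\subsetneq T$. So Lemma C.1 applies.

The vector $k_S$ is orthogonal to the other generators of $K_S$. The choice of $\theta_S$ gives

$$
\|k_S\|^2=\theta_S^2m\lambda_m\varepsilon^2+\|b(S)\|_2^2/\lambda_m=\theta_Sm\lambda_m\varepsilon^2=\langle r^\star,k_S\rangle.
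$$

Hence

$$
\mathrm{Proj}_{K_S}r^\star=k_S+\varepsilon\sum_{l<m}\sum_{j\in S}g_l\mathbf 1_j.
$$

Its mean on ad $j\in S$ is $-b_j(S)$. Thus $b$ is a limit of profiles of linear instances with zero true values and $A_{\mathcal F}\le\varepsilon^2$.

For Theorem 3.4, take $\rho_m=1$ and $\varepsilon=4\sqrt N$. Then $\sqrt N\le J<2\sqrt N$, so $|b_j(S)|\le2$ and

$$
|h_m|\le1+\sqrt{2N}+\sqrt N<3\sqrt N.
$$

The limiting replayed predictions are at most $\varepsilon+6\sqrt N<3\varepsilon$ in absolute value. The bound $3\varepsilon$ therefore holds for small $\delta$.

**Exactness.** By gluing, the profiles attainable under these constraints form a convex subset of the finite-dimensional space of profiles. Such a set has the same interior as its closure. Since $\varepsilon/(2J)>1$, every profile with $\|b(S)\|_2\le\rho_{|S|}$ lies in that interior and is attained exactly.

### C.4 Tabular classes

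**Expansion of the profile.** By (1),

$$
b(S)=\sum_{\substack{i<j\\ i,j\in S}}\phi_{ij}(S\setminus\{i,j\})\,(e_i-e_j),\qquad\phi_{ij}(S\setminus\{i,j\})=\frac{b_i(S)-b_j(S)}{|S|}\in[-1,1].
$$

Fix $i<j$, and let $B,R$ range over the subsets of $[N]\setminus\{i,j\}$. The functions $z_B(R)=\mathbf 1\{R\cap B=\emptyset\}$ form a basis. By Möbius inversion, the coefficient of $z_B$ in $\phi_{ij}$ is at most $2^{|B|}$ in absolute value. The coefficients therefore have $\ell_1$ norm at most $3^{N-2}$.

Put $M=4N$ and $y_B(R)=1/(1+M|R\cap B|)$. Give each element of $B$ an independent exponential clock of rate $M$. Let $B'$ be the set of those that ring before a further independent clock of rate 1. Then $y_B$ is the expectation of $z_{B'}$, and

$$
\Pr(B'\ne B)\le\frac{|B|}{M+1}\le\frac14.
$$

So the linear map $z_B\mapsto y_B$ is within $1/2$ of the identity in $\ell_1$ operator norm, and its inverse has norm at most 2. Consequently,

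$$
\phi_{ij}=\sum_Bc_{ijB}\,y_B,\qquad\sum_{i<j}\sum_B|c_{ijB}|\le C:=N^23^{N-2}.
$$

**Three buckets per term.** For each nonzero $c=c_{ijB}$, put $w=|c|/(3MC)$ and $v=3MC\,\mathrm{sign}(c)$. Create three buckets. Every $k\in B$ places mass $Mw$ with reward 0 in each. The remaining masses are as follows.

| Bucket | Candidate $i$ | Candidate $j$ |
|---|---|---|
| 1 | mass $w$, reward $v$ | none |
| 2 | none | mass $w$, reward $-v$ |
| 3 | mass $w$, reward $-v$ | mass $w$, reward $v$ |

These buckets contribute zero to every true value. Their contribution to the scores depends on which of $i,j$ are entered.

- If neither is in $S$, all replayed predictions on them are zero.
- If exactly one is in $S$, its two buckets have equal masses and opposite predictions, so they cancel. The remaining bucket contributes zero.
- If both are in $S$, the predictions are $v\,y_B(R)$, $-v\,y_B(R)$ and 0, where $R=S\setminus\{i,j\}$. They cancel for candidates in $B$, and they contribute $c\,y_B(R)(e_i-e_j)$ to the bias.

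Summing over the terms gives $b$. Each candidate uses mass at most $\sum3Mw\le1$, and we place its remaining mass in a private bucket with reward 0.

Treat each bucket–reward pair as an ad. Let the context contain one draw from each candidate's ad distribution, and let each candidate show its own draw. This makes the candidates deterministic.

Rewards and replayed predictions are at most $3MC=\frac43N^33^N$ in absolute value. Since $0\in\mathcal F$, we have $A_{\mathcal F}\le2N^69^N$. ∎

## Appendix D: Proof of Theorem 3.6: Exact Cost of a Two-Policy Gap

Apply (4) with $u=e_1-e_2$, and note that $b(S_1)=0$. This gives $\mathrm{TV}(D)\le\sqrt{2NA_{\mathcal F}}$.

For the converse, $D=0$ is attained with zero rewards, so assume $v=\mathrm{TV}(D)>0$. Define $T(S)$ in the same way as $\mathrm{TV}(D)$, maximizing over chains from $\{1,2\}$ to $S$. Then $T(S)\ge|D(S)|$, and

$$
T(S')\ge T(S)+|D(S')-D(S)|\qquad(S\subseteq S').
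$$

So $D^\pm=(T\pm D)/2$ are nonnegative and increasing, with $D^+([N])+D^-([N])=v$.

Let $x$ be uniform on $[-D^-([N]),D^+([N])]$. Cut this interval at 0 and at all points $D^+(S)$ and $-D^-(S)$, and use the resulting cells as contexts. Candidate $j$ shows ad $j$. Put

$$
w=\mathbf 1_1-\mathbf 1_2,\qquad r^\star=-\frac v2\,\mathrm{sign}(x)\,w.
$$

For $S\supseteq\{1,2\}$, let $K_S$ consist of the functions $\varphi(x)w$ with $\varphi$ vanishing outside $[-D^-(S),D^+(S)]$. For other fields, let $K_S=\{0\}$.

Lemma C.1 applies, and the projection of $r^\star$ onto $K_S$ is its restriction to that interval. The limiting value of $b_1(S)-b_2(S)$ is

$$
-\langle w,\mathrm{Proj}_{K_S}r^\star\rangle=D^+(S)-D^-(S)=D(S),
$$

and $A_{\mathcal F}\le\|r^\star\|^2/N=v^2/(2N)$.

Now fix $a>0$. By gluing, the functions attainable with $A_{\mathcal F}\le a$ form a convex set. We have shown that its closure contains $\{D:\mathrm{TV}(D)\le\sqrt{2Na}\}$. The set therefore contains every $D$ with $\mathrm{TV}(D)<\sqrt{2Na}$. ∎

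## Appendix E: Proof of Corollary 3.7: Arbitrary Top-1 Selections

**Part (a).** Apply Theorem 3.4 to the unit profile $e_{W(S)}-\bar e_S$, and rescale by $y\mapsto\frac12+4\gamma y$. The resulting instance has approximation error at most $16\varepsilon^2/9$. Its rewards and replayed predictions are within $4\varepsilon$ of $\frac12$. Call its true values $V_j'$.

Glue it, with probability $\frac12$, to an instance in which candidate $j$ shows a private ad with reward $2V_j-V_j'$ and the model has one free parameter per ad. These rewards are within $5\varepsilon$ of $\frac12$ and are fitted exactly.

The glued instance has true values $V_j$ and $A_{\mathcal F}\le\varepsilon^2$. In each field, the bias of $W(S)$ exceeds every other bias by $2\gamma$, while the true values differ by at most $\gamma$.

**Part (b), general classes.** Let $T=\{i,j,k\}$ with $i<j<k$, and let $S=\{i,k\}$. The gap $\hat V_i-\hat V_k$ is at least $\gamma$ in $S$ and at most $-\gamma$ in $T$. Hence

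$$
2\gamma\le\sqrt2\big(\|b(S)\|_2+\|b(T)\|_2\big)\le2\sqrt{2L(T)}.
$$

Averaging $L(T)\le\|d_{[N]}\|_T^2$ over all triples gives $\gamma^2/2\le3\varepsilon^2$.

**Convex classes.** Let $m\ge2$. With probability $m/(m+1)$, the winner of $S_{m+1}$ belongs to $S_m$. It is then the extreme element of $S_m$ opposite to $W(S_m)$. The gap between these two candidates changes by at least $2\gamma$, so their squared score changes sum to at least $2\gamma^2$. By (3),

$$
2\gamma^2\sum_{m=2}^{N-1}\frac1{m+1}\le\varepsilon^2.
$$

**Linear classes.** Enter candidates 1 and $N$ first. Each later entry changes their estimated gap by at least $2\gamma$. By (4), $2\gamma(N-2)\le\sqrt{2N}\,\varepsilon$.

**Tabular classes.** For $S\supseteq\{1,N\}$, we have $(-1)^{|S|}(\hat V_1(S)-\hat V_N(S))\ge\gamma$. Applying (6) to both candidates gives

$$
3^{N-2}\gamma\le|V_1-V_N|+4N\varepsilon.
$$

The estimated gap takes both signs and is always within $\sqrt{2L(S)}\le\sqrt{2N}\,\varepsilon$ of the true gap. Thus $|V_1-V_N|\le N\varepsilon$, and $\gamma\le45N\,3^{-N}\varepsilon$. ∎
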